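# One Recursion for the Multi-Dimensional Kolmogorov-Smirnov Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Jacobs, Namjoo, and Phillips on approximating the Kolmogorov-Smirnov distance between two distributions on $\mathbb R^d$. Their proof compresses a sample with low-discrepancy colorings, and then calls an algorithm for a variant of Klee's measure problem. We show that the compression is unnecessary. It is enough to cut at weighted medians and randomly discard three quarters of the unresolved points while recursing. The argument is self-contained, covers every constant $d$, and explains why the runtime is near-linear in the sample size up to $d=4$. It also lowers the logarithmic factors: for $d=4$ and error $\varepsilon$, from $\log^{21}(1/\varepsilon)$ to $\log^4(1/\varepsilon)$.

## 1 Introduction

This paper simplifies the proof of the main algorithmic result of Jacobs, Namjoo, and Phillips [6]. That result estimates the multi-dimensional Kolmogorov-Smirnov distance (dKS) from samples. In up to four dimensions, it takes little more time than drawing them.

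### 1.1 The Distance and the Theorem

Write $x\preceq z$ if $x_j\le z_j$ for every $j$, and let $R_z=\{x\in\mathbb R^d : x\preceq z\}$. Following Bickel [1], the distance between probability distributions $\mu,\nu$ on $\mathbb R^d$ is
$$\mathsf{dKS}(\mu,\nu)=\sup_{z\in\mathbb R^d}|\mu(R_z)-\nu(R_z)|.$$
Point sets may have repeated elements, and we identify them with their empirical distributions.

Throughout, $d$ is constant. A sample, a random bit, a comparison, and an arithmetic operation each cost $O(1)$ time. In runtime bounds, logarithms are taken to be at least $1$, and $L=\log(1/\varepsilon)$. Theorem 7 of [6] states that for $\varepsilon,\delta\in(0,1]$, one can estimate $\mathsf{dKS}(\mu,\nu)$ within $\varepsilon$, with probability at least $1-\delta$, in time
$$O\Big(\big(\varepsilon^{-2}L^d+\varepsilon^{-d/2}L^{d^2+5}(\log L)^{O(1)}\big)\log(1/\delta)\Big).\tag{1}$$

### 1.2 Properties of the New Proof

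Our proof of (1) has the following features.

- **It is elementary.** The algorithm is one recursion with three linear-time steps. Its analysis needs only a counting argument and Hoeffding's inequality.
- **It explains the role of $d=4$.** Median cuts turn a problem of size $m$ into $2^d$ problems of size $m/4$. Subsampling $m$ terms of weight $w$ causes error about $w\sqrt m$, and this is unchanged when $(m,w)$ becomes $(m/16,4w)$. So at each level we can also afford to keep just a quarter of the points, at four times the weight. This suggests the recurrence $T(m)=2^d\,T(m/16)+O(m)$, which is near-linear exactly when $d\le4$.
- **It gives better bounds** for every $d\ge3$, as Table 1 shows.

| Dimension | Runtime in [6] | Runtime here, $T_d(\varepsilon)$ |
|---|---|---|
| $d=1,2$ | $\varepsilon^{-2}L$ | $\varepsilon^{-2}L$ |
| $d=3$ | $\varepsilon^{-2}L^{3}$ | $\varepsilon^{-2}L^{3/2}$ |
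| $d=4$ | $\varepsilon^{-2}L^{21}(\log L)^{O(1)}$ | $\varepsilon^{-2}L^{4}$ |
| $d\ge5$ | $\varepsilon^{-d/2}L^{d^2+5}(\log L)^{O(1)}$ | $\varepsilon^{-d/2}L^{3d/4}$ |

**Table 1.** Asymptotic runtimes, omitting the factor $\log(1/\delta)$. In [6], the first row comes from separate algorithms.

## 2 Earlier Work and Sample Complexity

### 2.1 The Route through Discrepancy

The proof in [6] has three stages. It first draws $O(1/\varepsilon^2)$ samples, which suffice by VC theory. It then compresses them to $O(L^{2d+1}/\varepsilon)$ points, using the online discrepancy result of Dwivedi *et al.* [4] within the iterated halving framework of Phillips [10]. Finally, it passes to dual rectangles and calls Chan's weighted depth algorithm [2]. We remove the second stage, and prove directly what we need of the other two.

### 2.2 Sources of Our Argument

Overmars and Yap [9] approached Klee's measure problem by partitioning space into cells within which each box constrains at most one coordinate. Dobkin, Eppstein, and Mitchell [3] used such a partition to compute discrepancy over orthants. Chan [2] replaced it with a recursion that alternates between simplifying and cutting at a weighted median. Sections 3.1 and 3.2 are Chan's two steps, reproved for a finite grid and with integer weights in the median.

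Subsampling inside a geometric recursion is also known. Matheny and Phillips [8] do this at each level of a hierarchy of cuttings, to approximate maximum halfspace discrepancy in about $\varepsilon^{-d}$ time. We borrow their way of equalizing the sampling error across levels.

Our contribution is to combine these two ideas. Chan's simplification handles exactly all points that constrain only one coordinate. The rest thin out so quickly that plain random sampling can replace the low-discrepancy colorings.

### 2.3 Sampling Bounds

Hoeffding's inequality [5] states that if $Y_1,\dots,Y_s$ are independent, have mean zero, and each lie in an interval of length $\ell$, then
$$\Pr\Big[\big|\textstyle\sum_i Y_i\big|\ge\eta\Big]\le 2\exp\big(-2\eta^2/(s\ell^2)\big).$$

We also use the following classical fact, which goes back to Kiefer and Wolfowitz [7]. Appendix A has a short proof that needs no VC theory.

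**Lemma 1.** *There is a constant $c_d$ such that, for every distribution $\mu$ on $\mathbb R^d$, a set $P$ of $n$ iid samples from $\mu$ satisfies $\mathsf E[\mathsf{dKS}(\mu,P)]\le c_d/\sqrt n$.*

## 3 Computing the Distance

We first consider point sets $P,Q\subset\mathbb R^d$, each of size $n$. To recurse, we solve a slightly more general problem. An *instance* consists of

- a nonempty finite grid $Z=Z_1\times\dots\times Z_d$, with a *score* $h_j:Z_j\to\mathbb R$ on each axis, and
- a set $X$ of points with signs $\sigma(x)\in\{-1,+1\}$ and a common weight $w>0$.

Its *value* is the maximum over $z\in Z$ of
$$f(z)=\sum_{j=1}^d h_j(z_j)+w\sum_{x\in X,\ x\preceq z}\sigma(x).$$
Its *size* is $|X|+\sum_j|Z_j|$. We store each $Z_j$ in sorted order, and $X$ in sorted order along each axis. Our steps only pass to subsets of these lists, so we sort just once.

In the initial instance, $X$ consists of $P$ with sign $+1$ and $Q$ with sign $-1$. All scores are $0$, and $w=1/n$. The set $Z_j$ consists of $-\infty$ and the $j$th coordinates of the points. Rounding any $z\in\mathbb R^d$ down to this grid preserves the points it dominates, so the value is $\sup_z(P(R_z)-Q(R_z))$. Thus $\mathsf{dKS}(P,Q)$ is the larger of this value and the one obtained by exchanging $P$ and $Q$.

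Call coordinate $j$ of a point $x\in X$ *open* if
$$\min Z_j<x_j\le\max Z_j.$$
If it is not open, then the test $x_j\le z_j$ has the same outcome throughout the grid. A *token* is a pair $(x,\{i,j\})$, where $i\ne j$ are both open coordinates of $x$. We measure progress by the number of tokens. Note that shrinking the grid never creates a token.

### 3.1 Simplifying

Suppose an instance has at most $m$ tokens. A point $x$ with no token has at most one open coordinate. On the grid, its contribution to $f$ is therefore either identically zero, or equal to $w\,\sigma(x)\mathbf 1[x_j\le z_j]$ for some $j$. We add any such contribution to $h_j$, and delete $x$. One prefix-sum scan per axis handles all these points. The function $f$ is unchanged, and at most $m$ points remain.

The $j$th coordinates of the remaining points break $Z_j$ into at most $m+1$ runs, on each of which every test $x_j\le z_j$ is constant. Moving $z_j$ within a run affects only the term $h_j(z_j)$. So we keep one element of highest score from each run, and the maximum of $f$ is unchanged. This proves the following.

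**Lemma 2 (Simplify).** *In time linear in its size, an instance with at most $m$ tokens can be replaced by one with the same value and weight, at most $m$ tokens, $|X|\le m$, and $|Z_j|\le m+1$ for all $j$.*

### 3.2 Cutting

Next we partition the grid into subgrids, called *pieces*. Each piece is an instance with the same points, weight, and scores, so the original value is the largest value of a piece.

Start with one piece, the whole grid, and give each of its at most $m$ tokens a *load* of $1$. In round $j=1,\dots,d$, treat every current piece as follows. Consider its tokens that involve coordinate $j$. If there are none, leave the piece alone. Otherwise let $\Lambda$ be their total load, and let $\tau$ be a weighted median of their coordinates $x_j$. That is, $\tau$ is one of these coordinates, and the tokens with $x_j<\tau$ and those with $x_j>\tau$ each carry load at most $\Lambda/2$. Cut the piece into the parts $z_j<\tau$ and $z_j\ge\tau$. Both are nonempty, because $\tau$ comes from an open coordinate.

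In the first part, coordinate $j$ of $x$ can stay open only if $x_j<\tau$. In the second, it can stay open only if $x_j>\tau$. So in each part, the surviving tokens that involve $j$ carry load at most $\Lambda/2$. We double their loads, and leave the other loads unchanged.

The total load of a piece thus never exceeds $m$. A token $(x,\{i,j\})$ of a final piece was doubled in rounds $i$ and $j$, so its load is $4$. Hence each final piece has at most $m/4$ tokens. Each cut takes $O(1)$ scans of the sorted lists, and we obtain the following.

**Lemma 3 (Cut).** *In time linear in its size, an instance with at most $m$ tokens can be divided into at most $2^d$ pieces, each with at most $m/4$ tokens. Its value is the largest value of a piece.*

### 3.3 Thinning

Assign each point of $X$ independently and uniformly to one of four classes. Keep only a class with the fewest tokens, and replace $w$ by $4w$. At most a quarter of the tokens remain.

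To bound the error, fix one of the four classes and a grid point $z$. Keeping that class would change $f(z)$ by
$$\sum_{x\in X,\ x\preceq z}w\,\sigma(x)\big(4\cdot\mathbf 1[x\text{ is in the class}]-1\big).$$
The terms are independent, have mean zero, and each lie in an interval of length $4w$. We apply Hoeffding's inequality, and take a union bound over all grid points and all four classes. The result then holds whichever class is kept.

**Lemma 4 (Thin).** *Thinning an instance with $X\neq\emptyset$ takes linear time, quadruples the weight, and leaves at most a quarter of the tokens. For any $\eta>0$, it changes the value by more than $\eta$ with probability at most*
$$8\,|Z|\exp\Big(-\frac{\eta^2}{8w^2|X|}\Big),$$
*where $w$ and $X$ refer to the instance before thinning.*

### 3.4 The Recursion

The initial instance has at most $2n\binom d2\le M:=d^2n$ tokens. Let $D$ and $k$ be the least integers with
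$$4^D>M\qquad\text{and}\qquad 4^k\ge(4dD)^3.$$
Then $D=O(\log n)$ and $4^k=O(\log^3n)$. We run Algorithm 1 on the initial instance with $t=0$. Thinning starts only at depth $k$, which leaves room for a union bound and for errors to add up across levels.

> **Algorithm 1.** $\mathsf{Solve}(I,t)$, for an instance $I$ at depth $t$
>
> 1. Simplify $I$.
> 2. If $X=\emptyset$, return $\sum_j\max h_j$.
> 3. If $t\ge k$, thin $I$.
> 4. Cut $I$, and return the maximum of $\mathsf{Solve}(J,t+1)$ over the pieces $J$.

The input to a call at depth $t$ has been cut $t$ times and thinned $s=\max(0,t-k)$ times. So it has at most $m_t$ tokens and has weight $w_t$, where
$$m_t=M/4^{t+s},\qquad w_t=4^s/n.$$
In particular, the quantity that controls the error of thinning does not depend on the depth:
$$w_t^2\,m_t=\frac{d^2}{4^k\,n}\qquad\text{for all }t\ge k.\tag{2}$$

Say a call *branches* if it gets past line 2. By Lemma 2 this requires $m_t\ge1$, and hence $t<D$. There are at most $2^{dt}$ calls at depth $t$, so at most $2^{dD}$ calls branch.

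**Error.** Set $\eta=1/(D\sqrt n)$, and say a thinning *fails* if it changes the value by more than $\eta$. An instance about to be thinned at depth $t$ has $|X|\le m_t$ and $|Z|\le(M+1)^d\le4^{dD}$. By (2),
$$\frac{\eta^2}{8w_t^2|X|}\ \ge\ \frac{4^k}{8d^2D^2}\ \ge\ 8dD.$$
Each thinning uses fresh randomness, so Lemma 4 applies conditionally on its input. Summing over the at most $2^{dD}$ possible positions in the recursion tree, the probability that any thinning fails is at most
$$2^{dD}\cdot8\cdot4^{dD}e^{-8dD}=8\,(8e^{-8})^{dD}\le64e^{-8}<\tfrac1{40}.$$

Suppose none fails. Lines 1 and 2 are exact, and line 3 adds error at most $\eta$. The error of the maximum in line 4 is at most the largest error of its arguments. By induction from the leaves, a call at depth $t$ returns the value of its input within $(D-t)\eta$. At the root, this is $1/\sqrt n$.

**Runtime.** After line 1, a branching call at depth $t$ holds an instance of size $O(m_t)$. Its lines 3 and 4, along with lines 1 and 2 of its children, therefore take $O(m_t)$ time. Including the initial sort, the total time is $O(n\log n+S)$, where
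$$S=\sum_{t\,:\,m_t\ge1}2^{dt}m_t.$$
This sum has at most $D$ terms, and the first is $M$. Successive terms have ratio $2^{d-2}$ up to index $k$, and ratio $2^{d-4}$ afterwards.

- For $d\le2$, no term exceeds $M$, so $S\le DM=O(n\log n)$.
- For $d=3$, the terms double and then halve, so $S=O(2^kM)=O(n\log^{3/2}n)$.
- For $d=4$, no term exceeds $4^kM$, so $S\le D\,4^kM=O(n\log^4n)$.
- For $d\ge5$, the sum is at most twice its last term. At that index, $1\le m_t\le4^kM/16^t$. So the term is at most $2^{(d-4)t}4^kM\le(4^kM)^{d/4}$, and $S=O(n^{d/4}\log^{3d/4}n)$.

We run the algorithm again with $P$ and $Q$ exchanged, and report the larger answer. This gives the result for point sets.

**Lemma 5.** *Given $P,Q\subset\mathbb R^d$, each of size $n$, we can compute a number that is within $1/\sqrt n$ of $\mathsf{dKS}(P,Q)$ with probability at least $19/20$. The worst-case time is $O(T_d(1/\sqrt n))$, with $T_d$ as in Table 1.*

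### 3.5 From Point Sets to Distributions

Draw samples $P$ from $\mu$ and $Q$ from $\nu$, each of size $n=\lceil(1+20c_d)^2/\varepsilon^2\rceil$. By Lemma 1 and Markov's inequality, with probability at least $9/10$,
$$|\mathsf{dKS}(P,Q)-\mathsf{dKS}(\mu,\nu)|\le\mathsf{dKS}(\mu,P)+\mathsf{dKS}(\nu,Q)\le20c_d/\sqrt n.$$
So with probability greater than $3/4$, the output of Lemma 5 is within $\varepsilon$ of $\mathsf{dKS}(\mu,\nu)$.

Repeat this independently $r$ times, where $r$ is the least odd integer with $r\ge8\ln(2/\delta)$, and let $\hat v$ be the median output. It can be off by more than $\varepsilon$ only if more than half of the runs are. By Hoeffding's inequality, that has probability at most $2e^{-r/8}\le\delta$. We have proved the main result.

**Theorem 6.** *Let $d\ge1$ be constant, let $\mu,\nu$ be any distributions on $\mathbb R^d$, and let $\varepsilon,\delta\in(0,1]$. In worst-case time $O(T_d(\varepsilon)\log(1/\delta))$, we can compute $\hat v$ satisfying $|\hat v-\mathsf{dKS}(\mu,\nu)|\le\varepsilon$ with probability at least $1-\delta$. Here*
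$$T_d(\varepsilon)=\begin{cases}\varepsilon^{-2}\log(1/\varepsilon)&d\le2,\\ \varepsilon^{-2}\log^{3/2}(1/\varepsilon)&d=3,\\ \varepsilon^{-2}\log^{4}(1/\varepsilon)&d=4,\\ \varepsilon^{-d/2}\log^{3d/4}(1/\varepsilon)&d\ge5.\end{cases}$$

For $d\le4$ we have $T_d(\varepsilon)\le\varepsilon^{-2}L^d$, and for $d\ge5$ we have $T_d(\varepsilon)\le\varepsilon^{-d/2}L^{d^2+5}$. Together with Table 1, this recovers the earlier statements.

**Corollary 7.** *The bound (1) holds for every constant $d$. So do the bounds for $d=2,3,4$ in Corollaries 5, 8, and 9 of [6].*

## 4 Discussion and Future Directions

Algorithm 1 accesses the data only by comparing coordinates along a common axis. It therefore keeps the invariance to units that motivates dKS in [6]. It also needs no assumption about ties or atoms.

We have not implemented the algorithm or tuned its constants. With our choice of $k$, thinning begins only for very large $n$, and on smaller inputs the recursion is exact. It would be useful to know how early one can safely thin in practice. The factor $4^k=O(\log^3n)$ also arises partly from adding the errors of different levels in absolute value, and cancellation among them may reduce it.

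## Appendix A: The Sample Complexity Bound

We prove Lemma 1 by a standard dyadic argument with fourth moments.

**Lemma 1 (restated).** *There is a constant $c_d$ such that, for every distribution $\mu$ on $\mathbb R^d$, a set $P$ of $n$ iid samples from $\mu$ satisfies $\mathsf E[\mathsf{dKS}(\mu,P)]\le c_d/\sqrt n$.*

*Proof.* We first make the marginals uniform with the usual quantile transform (see [11]). Let $F_j$ be the distribution function of the $j$th marginal. Given $x\sim\mu$, draw $u_j$ uniformly from $[F_j(x_j-),F_j(x_j)]$. Then $u_j$ is uniform on $(0,1)$, and almost surely $x_j=\inf\{y:F_j(y)\ge u_j\}$. Hence $x_j\le z_j$ if and only if $u_j\le F_j(z_j)$, for all $z_j$ at once. It therefore suffices to treat a distribution $\mu$ on $(0,1]^d$ with uniform marginals, and $z\in[0,1]^d$.

Let $\Delta=P-\mu$ and $K=\lfloor\log_2n\rfloor$. For $a\in\{0,\dots,K\}^d$, let $\mathcal D_a$ be the partition of $(0,1]^d$ into half-open dyadic boxes with side lengths $2^{-a_1},\dots,2^{-a_d}$. A box $B\in\mathcal D_a$ has mass $p\le2^{-\|a\|_\infty}$, and also $1/n\le2^{-\|a\|_\infty}$. The fourth central moment of a binomial variable is at most $3n^2p^2+np$, so
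$$\mathsf E[\Delta(B)^4]\le\frac{p\,(3p+1/n)}{n^2}\le\frac{4p\,2^{-\|a\|_\infty}}{n^2}.$$
The masses of the boxes in $\mathcal D_a$ sum to $1$. By Jensen's inequality,
$$\mathsf E\max_{B\in\mathcal D_a}|\Delta(B)|\le\Big(\sum_{B\in\mathcal D_a}\mathsf E[\Delta(B)^4]\Big)^{1/4}\le\sqrt{2/n}\;2^{-\|a\|_\infty/4}.$$

Suppose every $z_j$ is a multiple of $2^{-K}$. The binary expansions of the $z_j$ then express $R_z\cap(0,1]^d$ as a disjoint union of boxes, at most one from each $\mathcal D_a$. Any other $R_z$ lies between two ranges of this kind whose $\mu$-masses differ by at most $d\,2^{-K}\le2d/n$. Therefore
$$\mathsf E[\mathsf{dKS}(\mu,P)]\le\frac{2d}n+\sqrt{\frac2n}\sum_{a\in\mathbb Z_{\ge0}^d}2^{-\|a\|_\infty/4}.$$
Since $\|a\|_\infty\ge(a_1+\dots+a_d)/d$, the sum is at most $(1-2^{-1/(4d)})^{-d}$, which depends only on $d$. ∎
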